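# A short proof of the central limit theorem for two-filter particle smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-filter smoothers estimate the law of a hidden state by pairing the particles of a forward filter with those of an independent backward filter. Nguyen, Le Corff and Moulines proved a central limit theorem for the product of the two particle approximations and deduced that the smoothers are asymptotically normal. This note gives a short, self-contained proof, with the same variances and fewer assumptions. The usual induction for a single filter still works when the test function is random, independent of the filter, and pointwise convergent in probability. Integration against the backward particles produces such a function, so the product needs no separate induction or error estimate.

## 1 Introduction

In a state space model, a Markov chain $(X_t)$ is observed through noisy measurements $Y_0,\dots,Y_T$. Marginal smoothing is the computation of the law of $X_s$ given all the measurements. This law is rarely explicit and is often approximated by Sequential Monte Carlo (SMC) methods. The two-filter methods of Kitagawa [9], of Briers, Doucet and Maskell [1], and of Fearnhead, Wyncoll and Tawn [7] combine a forward particle approximation $\phi_s^N$ with an independent backward one $\psi_t^N$.

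Nguyen, Le Corff and Moulines [12] established deviation inequalities and central limit theorems (CLT) for these methods. Their main result, Theorem 4, is a CLT for $\phi_s^N\otimes\psi_t^N[h]$, where $h$ is any bounded measurable function of two variables. As they explain, the error consists of two independent linear terms and a remainder, and the difficulty is to show that the remainder is negligible. They avoid it by running a new induction on the product. That induction takes as inputs the CLT for each filter, exponential inequalities for the filters and their product, and a limit theorem for dependent triangular arrays [6].

Related theorems are known for other estimators. Persing and Jasra [14] treat a two-filter estimator of the likelihood. Chan, Heng and Jasra [2] merge independent filters, using a martingale expansion and approximation lemmas for multi-indexed sums. The closest later work is that of Kuntz, Crucinio and Johansen [10] on divide-and-conquer SMC. They control products of errors by an $\mathrm L^2$ inequality, their Theorem 7, which has its own induction over the steps of the algorithm.

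This note removes the additional layer that these arguments place on top of the theory of a single filter. We prove the single-filter CLT directly for random test functions $f_N\to f$ that are independent of the filter (Lemma 7). This takes no more work than the case of a fixed function, because kernels preserve bounded pointwise convergence. The remainder in [12] is then covered by the case $f=0$, in which the limiting variance vanishes (Lemma 8). The proof relies only on Fubini's theorem, dominated convergence, Chebyshev's inequality, Slutsky's lemma and Lévy's continuity theorem. No result about particle systems is assumed.

The ingredients have precedents. Proving an SMC limit theorem by conditioning on the previous generation is classical [3, 4, 6, 11]. Laws of large numbers along random functions appear in the analysis of particle smoothers [5, 13]. Replacing a random function by its limit inside an empirical process, and obtaining independence by sample splitting, are familiar in statistics [16, Section 19.4 and Chapter 25]. The contribution here is the choice of induction hypothesis, which passes through both sampling and independent products.

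Section 2 describes the algorithms. Sections 3 and 4 state the six theorems of [12] with their original numbers, and Section 5 proves them. The new argument is in Section 5.2. The deviation inequalities are included for completeness and play no part in it.

### Notations and conventions

The state space $(\mathsf X,\mathcal X)$ carries a $\sigma$-finite measure $\mathrm dx$. We fix a horizon $T$, an initial law $\chi$, a Markov transition density $q$, and positive bounded likelihood functions $g_0,\dots,g_T$. All functions are measurable.

The set of bounded real functions on $\mathsf E$ is $\mathbb F_b(\mathsf E)$, and $\operatorname{osc}(h)=\sup h-\inf h$. We write $\mu[f]=\int f\,\mathrm d\mu$ and $Kf(z)=\int K(z,\mathrm dx)f(x)$. A kernel $K$ is bounded if $K1$ is bounded. In importance weights, the denominator is positive wherever the numerator is, and $0/0=0$.

## 2 The two-filter algorithms

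The marginal smoothing distribution is the probability measure

$$
\phi_{s|T}[h]\propto\int\chi(\mathrm dx_0)g_0(x_0)\,h(x_s)\prod_{u=1}^Tq(x_{u-1},x_u)g_u(x_u)\,\mathrm dx_u .
$$

The filtering distribution is $\phi_s=\phi_{s|s}$.

All the simulations below are instances of one operation. Let $\mu^N$ be a random probability measure on a space $(\mathsf E,\mathcal E)$. Its *history* $\mathcal F^N$ is the $\sigma$-field generated by all the draws used to build it. A *sampling step* $(\vartheta,P,w)$ is specified by a function $\vartheta\ge0$ on $\mathsf E$, a Markov kernel $P$ from $\mathsf E$ to $\mathsf X$, and a function $w\ge0$ on $\mathsf E\times\mathsf X$. Given $\mathcal F^N$, it draws $N$ independent pairs and returns a weighted sample:

$$
(\zeta^i,\xi^i)\sim\frac{\mu^N(\mathrm dz)\vartheta(z)P(z,\mathrm dx)}{\mu^N[\vartheta]},\qquad
w^i=w(\zeta^i,\xi^i),\qquad
\nu^N=\frac{\sum_{i=1}^Nw^i\delta_{\xi^i}}{\sum_{i=1}^Nw^i}. \tag{1}
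$$

If $\mu^N[\vartheta]=0$, the pairs are drawn from $\mu^N(\mathrm dz)P(z,\mathrm dx)$. Whenever all the weights of a sample vanish, equal weights are used in the normalized measure. These conventions serve only to define the algorithms everywhere.

Two kernels are attached to a step:

$$
L(z,\mathrm dx)=\vartheta(z)w(z,x)P(z,\mathrm dx),\qquad M(z,\mathrm dx)=w(z,x)L(z,\mathrm dx). \tag{2}
$$

Ordinary importance sampling is the case where $\mathsf E$ is a single point and $\vartheta=1$.

### 2.1 Forward filter

The measure $\phi_0^N$ is obtained by importance sampling with proposal $\rho_0$ and weight $\omega_0=g_0\,\mathrm d\chi/\mathrm d\rho_0$. For $s\ge1$, choose an adjustment function $\vartheta_s$ and a transition density $p_s$. The auxiliary particle filter [15] obtains $\phi_s^N$ from $\phi_{s-1}^N$ by the step $(\vartheta_s,p_s,\omega_s)$, where

$$
\omega_s(x,x')=\frac{q(x,x')g_s(x')}{\vartheta_s(x)p_s(x,x')}.
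$$

Denote its kernels (2) by $L_s$ and $M_s$. Then

$$
L_s(x,\mathrm dx')=q(x,x')g_s(x')\,\mathrm dx',\qquad
\phi_s[h]=\frac{\phi_{s-1}[L_sh]}{\phi_{s-1}[L_s1]}. \tag{3}
$$

### 2.2 Backward filter

Set $\beta_T=g_T$ and $\beta_t(x)=g_t(x)\int q(x,x')\beta_{t+1}(x')\,\mathrm dx'$. Choose positive functions $\gamma_t$ with $\int\gamma_t\beta_t\,\mathrm dx<\infty$; they need not be integrable themselves. The backward information filter is the probability measure $\psi_t(\mathrm dx)\propto\gamma_t(x)\beta_t(x)\,\mathrm dx$. We abbreviate

$$
k_t(x,x')=q(x,x')/\gamma_t(x').
$$

The backward pass is independent of the forward pass. It starts from $\psi_T^N$, obtained by importance sampling with proposal density $\check\rho_T$ and weight $\check\omega_T=g_T\gamma_T/\check\rho_T$. For $t<T$, choose an adjustment function $\check\vartheta_t$ and a transition density $r_t$. Then $\psi_t^N$ is obtained from $\psi_{t+1}^N$ by the step $(\check\vartheta_t/\gamma_{t+1},r_t,\check\omega_t)$, where

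$$
\check\omega_t(x',x)=\frac{\gamma_t(x)g_t(x)q(x,x')}{\check\vartheta_t(x')r_t(x',x)}.
$$

Denote its kernels by $\check L_t$ and $\check M_t$. The recursion for $\beta_t$ gives

$$
\check L_t(x',\mathrm dx)=\gamma_t(x)g_t(x)k_{t+1}(x,x')\,\mathrm dx,\qquad
\psi_t[h]=\frac{\psi_{t+1}[\check L_th]}{\psi_{t+1}[\check L_t1]}. \tag{4}
$$

### 2.3 Two-filter approximations of the marginal smoothing distributions

Write $\pi_{s,t}=\phi_s\otimes\psi_t$ and $\pi_{s,t}^N=\phi_s^N\otimes\psi_t^N$. Thus $\pi^N_{s,t}[h]$ is the weighted average of $h$ over all $N^2$ pairs of forward and backward particles. For $1\le s\le T-1$, put

$$
\tilde L_s(x,x';\mathrm dy)=q(x,y)g_s(y)k_{s+1}(y,x')\,\mathrm dy .
$$

Substituting the definitions of $\phi$ and $\psi$ yields the two-filter formulas

$$
\phi_{s|T}[h]
=\frac{\pi_{s-1,s+1}[\tilde L_sh]}{\pi_{s-1,s+1}[\tilde L_s1]}
=\frac{\pi_{s,s+1}[(h\otimes1)k_{s+1}]}{\pi_{s,s+1}[k_{s+1}]}
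=\frac{\pi_{s-1,s}[(1\otimes h)k_s]}{\pi_{s-1,s}[k_s]}. \tag{5}
$$

The denominators in (3)–(5) are positive because the $g_t$ and $\gamma_t$ are.

The estimator $\phi_{s|T}^{N,\mathrm{fwt}}$ of [7] uses an adjustment function $\tilde\vartheta_s$ and a proposal density $\tilde r_s$. It is obtained from $\pi^N_{s-1,s+1}$ by the step $(\theta_s,\tilde r_s,\tilde\omega_s)$, where

$$
\theta_s(x,x')=\frac{\tilde\vartheta_s(x,x')}{\gamma_{s+1}(x')},\qquad
\tilde\omega_s(x,x';y)=\frac{q(x,y)g_s(y)q(y,x')}{\tilde\vartheta_s(x,x')\,\tilde r_s(x,x';y)}.
$$

The kernels of this step are $\tilde L_s$ and $\tilde M_s=\tilde\omega_s\tilde L_s$. The linear-cost algorithms in [12, Section 2.4] correspond to particular choices of $\tilde\vartheta_s$ and $\tilde r_s$.

The forward and backward estimators $\phi_{s|T}^{N,\mathrm f}$ and $\phi_{s|T}^{N,\mathrm b}$ of [1] replace $\pi$ by $\pi^N$ in the second and third ratios of (5), respectively.

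## 3 Exponential deviation inequalities for the two-filter algorithms

We use three hypotheses.

**B1.** The functions $\omega_0$, $\vartheta_s$ and $\omega_s$ are bounded, for $1\le s\le T$.

**B2.** The functions $\check\omega_T$, $\check\vartheta_t/\gamma_{t+1}$ and $\check\omega_t$ are bounded, for $0\le t\le T-1$.

**B3.** The functions $\theta_s$, $\tilde\omega_s$ and $k_{s+1}$ are bounded, for $1\le s\le T-1$.

They are implied by assumptions A1–A3 of [12], which also require $q$ and the proposal transition densities to be bounded.

Say that $\mu^N$ *concentrates around* $\mu$ if there is $C>0$ such that, for every $N\ge1$, $\epsilon>0$ and bounded nonconstant $h$,

$$
\mathbb P\big(|\mu^N[h]-\mu[h]|>\epsilon\big)\le2\exp\big(-CN\epsilon^2/\operatorname{osc}^2(h)\big). \tag{6}
$$

**Theorem 1.** *Under B1 and B2, $\pi_{s,t}^N$ concentrates around $\pi_{s,t}$ for $0\le s<t\le T$.*

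**Theorem 2.** *Under B1–B3, $\phi_{s|T}^{N,\mathrm{fwt}}$ concentrates around $\phi_{s|T}$ for $1\le s\le T-1$.*

**Theorem 3.** *Under B1–B3, $\phi_{s|T}^{N,\mathrm f}$ concentrates around $\phi_{s|T}$ for $1\le s\le T-1$. So does $\phi_{s|T}^{N,\mathrm b}$, provided $k_s$ is bounded.*

Section 5.1 contains the proofs.

**Remark 1.** The proviso on $k_s$, which recurs in Theorem 6, follows from B3 unless $s=1$. Boundedness of $k_1$ is used in [12], although it falls outside the index range printed in A3. The appendix shows that it cannot simply be dropped. It does not concern Theorems 4 and 5.

## 4 Asymptotic normality of the two-filter algorithms

The variance functionals of the two filters are defined by

$$
\Gamma_0[h]=\frac{\rho_0[\omega_0^2h^2]}{\rho_0[\omega_0]^2},\qquad
\Gamma_s[h]=\frac{\Gamma_{s-1}[L_sh]+\phi_{s-1}[\vartheta_s]\,\phi_{s-1}[M_s(h^2)]}{\phi_{s-1}[L_s1]^2}, \tag{7}
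$$

$$
\check\Gamma_T[h]=\frac{\check\rho_T[\check\omega_T^2h^2]}{\check\rho_T[\check\omega_T]^2},\qquad
\check\Gamma_t[h]=\frac{\check\Gamma_{t+1}[\check L_th]+\psi_{t+1}[\check\vartheta_t/\gamma_{t+1}]\,\psi_{t+1}[\check M_t(h^2)]}{\psi_{t+1}[\check L_t1]^2}. \tag{8}
$$

The main theorem says that the two filters contribute additively to the variance of their product.

**Theorem 4.** *Suppose B1 and B2 hold. Let $0\le s<t\le T$ and $h\in\mathbb F_b(\mathsf X\times\mathsf X)$. Then*

$$
\sqrt N\big(\pi_{s,t}^N[h]-\pi_{s,t}[h]\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tilde\Gamma_{s,t}\big[h-\pi_{s,t}[h]\big]\big),
$$

*where*

$$
\tilde\Gamma_{s,t}[h]=\Gamma_s\Big[\int\psi_t(\mathrm dx')h(\cdot,x')\Big]+\check\Gamma_t\Big[\int\phi_s(\mathrm dx)h(x,\cdot)\Big]. \tag{9}
$$

This is proved in Section 5.2. In the next two statements, proved in Section 5.3, we take $1\le s\le T-1$, $h\in\mathbb F_b(\mathsf X)$ and $\bar h=h-\phi_{s|T}[h]$.

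**Theorem 5.** *Under B1–B3, $\sqrt N(\phi_{s|T}^{N,\mathrm{fwt}}[h]-\phi_{s|T}[h])$ converges in distribution to a centered Gaussian law with variance*

$$
\Upsilon_s[\bar h]=\frac{\tilde\Gamma_{s-1,s+1}[\tilde L_s\bar h]+\pi_{s-1,s+1}[\theta_s]\;\pi_{s-1,s+1}[\tilde M_s(\bar h^2)]}{\pi_{s-1,s+1}[\tilde L_s1]^2}.
$$

**Theorem 6.** *Under B1–B3, $\sqrt N(\phi_{s|T}^{N,\mathrm f}[h]-\phi_{s|T}[h])$ converges in distribution to $\mathcal N(0,\Delta_s^{\mathrm f}[\bar h])$. Provided $k_s$ is bounded, $\sqrt N(\phi_{s|T}^{N,\mathrm b}[h]-\phi_{s|T}[h])$ converges in distribution to $\mathcal N(0,\Delta_s^{\mathrm b}[\bar h])$. Here*

$$
\Delta_s^{\mathrm f}[\bar h]=\frac{\tilde\Gamma_{s,s+1}[(\bar h\otimes1)k_{s+1}]}{\pi_{s,s+1}[k_{s+1}]^2},\qquad
\Delta_s^{\mathrm b}[\bar h]=\frac{\tilde\Gamma_{s-1,s}[(1\otimes\bar h)k_s]}{\pi_{s-1,s}[k_s]^2}.
$$

**Remark 2.** These are the variances of [12], written with kernels. We do not revisit the comparison of variances in that paper, or its remarks on time-uniform bounds under additional mixing assumptions.

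## 5 Proofs

We first record two elementary computations. For a step (1) with bounded $\vartheta$ and $w$, set

$$
\Lambda^N=\frac{\mu^N[\vartheta]}N\sum_{i=1}^Nw^i\delta_{\xi^i},\qquad\text{so that}\qquad\Lambda^N=\Lambda^N[1]\,\nu^N. \tag{10}
$$

Given $\mathcal F^N$, the variable $\Lambda^N[f]$ is the average of the $N$ i.i.d. variables $U^i=\mu^N[\vartheta]w^if(\xi^i)$. They are bounded by $|\vartheta|_\infty|w|_\infty|f|_\infty$, and by (1) and (2),

$$
\mathbb E[U^i\mid\mathcal F^N]=\mu^N[Lf],\qquad
\mathbb E[(U^i)^2\mid\mathcal F^N]=\mu^N[\vartheta]\,\mu^N[M(f^2)]. \tag{11}
$$

These identities also hold when $\mu^N[\vartheta]=0$, since every term then vanishes.

Next, for probability measures $\mu^N,\mu,\eta^N,\eta$ and a bounded function $h$, adding and subtracting $\mu\otimes\eta^N[h]$ gives

$$
(\mu^N\otimes\eta^N-\mu\otimes\eta)[h]
=(\mu^N-\mu)\Big[\int\eta^N(\mathrm dx')h(\cdot,x')\Big]+(\eta^N-\eta)\Big[\int\mu(\mathrm dx)h(x,\cdot)\Big]. \tag{12}
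$$

### 5.1 Proof of Theorems 1, 2 and 3

This is the standard argument of [5, 12], written with the sub-Gaussian Orlicz norm $\|Z\|=\inf\{a>0:\mathbb E\exp(Z^2/a^2)\le2\}$. A deterministic bound on this norm that holds conditionally also holds unconditionally.

Let $Z$ be the centered average of $N$ independent variables with values in $[-b,b]$. Hoeffding's inequality [8] states that $\mathbb P(|Z|>\epsilon)\le2\exp(-N\epsilon^2/(2b^2))$. For $a^2=6b^2/N$ it gives $\mathbb E\exp(Z^2/a^2)\le1+2\int_0^\infty\mathrm e^{u-3u}\,\mathrm du=2$. Hence $\|Z\|\le b\sqrt{6/N}$.

For finite measures, say that $(\mu^N,\mu)$ *has constant* $\kappa$ if

$$
\|(\mu^N-\mu)[f]\|\le\kappa|f|_\infty/\sqrt N\quad\text{for all $N$ and all bounded $f$}. \tag{13}
$$

For probability measures, (13) implies (6), by Markov's inequality with $f=h-\mu[h]$. Three operations preserve (13).

*Normalization.* Suppose $\Lambda^N=\Lambda^N[1]\nu^N$ and $\Lambda=c\nu$, where $\nu^N,\nu$ are probability measures and $c>0$. Then

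$$
c(\nu^N-\nu)[f]=(\Lambda^N-\Lambda)[f]-\nu^N[f]\,(\Lambda^N-\Lambda)[1].
$$

So a constant $\kappa$ for $(\Lambda^N,\Lambda)$ gives the constant $2\kappa/c$ for $(\nu^N,\nu)$.

*Sampling.* Suppose $(\mu^N,\mu)$ has constant $\kappa$. With $\Lambda^N$ as in (10), write

$$
\Lambda^N[f]-\mu[Lf]=\big(\Lambda^N[f]-\mu^N[Lf]\big)+(\mu^N-\mu)[Lf].
$$

By (11) and Hoeffding's inequality, $(\Lambda^N,\mu L)$ has constant $(\sqrt6+\kappa)|\vartheta|_\infty|w|_\infty$.

*Independent products.* In (12), bound the first term conditionally on $\eta^N$ and the second directly. The two constants add.

Start from a one-point space, where $\mu^N=\mu$. By (3) and (4), repeated sampling and normalization give (13) for both filters. Taking their product proves Theorem 1. By (5), one more sampling and normalization proves Theorem 2. For Theorem 3, normalize the measures $h\mapsto\pi_{s,s+1}^N[(h\otimes1)k_{s+1}]$ and $h\mapsto\pi_{s-1,s}^N[(1\otimes h)k_s]$. They inherit (13) from the products because $k_{s+1}$ and $k_s$ are bounded. ∎

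### 5.2 Proof of Theorem 4

Let $f\in\mathbb F_b(\mathsf E)$ and let $f_N$ be jointly measurable random functions on $\mathsf E$. Write $f_N\rightsquigarrow f$ if the $f_N$ are bounded by one deterministic constant and $f_N(z)\to f(z)$ in probability for every $z$. This convergence is preserved by sums and products. It is also preserved by every bounded kernel $K$, since Fubini's theorem and dominated convergence give

$$
\mathbb E|Kf_N(z)-Kf(z)|\le\int K(z,\mathrm dx)\,\mathbb E|f_N(x)-f(x)|\longrightarrow0. \tag{14}
$$

We call $f_N$ *independent of* $\mathcal F^N$ if it is $\mathcal H^N\otimes\mathcal E$-measurable for some $\sigma$-field $\mathcal H^N$ independent of $\mathcal F^N$.

**Definition.** Let $\mu$ be a probability measure and let $V:\mathbb F_b(\mathsf E)\to[0,\infty)$ satisfy $V[0]=0$. The sequence $\mu^N$ *satisfies* $\mathrm{CLT}(\mu,V)$ if

$$
\sqrt N(\mu^N-\mu)[f_N]\xrightarrow{\mathcal D}\mathcal N\big(0,V\big[f-\mu[f]\big]\big) \tag{15}
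$$

whenever $f_N\rightsquigarrow f$ and $f_N$ is independent of the history of $\mu^N$.

For every such sequence $f_N$, this property implies

$$
\mu^N[f_N]\xrightarrow{\mathbb P}\mu[f], \tag{16}
$$

$$
\sqrt N(\mu^N-\mu)[f_N-f]\xrightarrow{\mathbb P}0. \tag{17}
$$

Indeed, (16) follows from (15) and from (14) with $K(z,\cdot)=\mu$. Statement (17) is (15) applied to $f_N-f\rightsquigarrow0$.

**Lemma 7 (sampling).** *Let $\mu^N$ satisfy $\mathrm{CLT}(\mu,V)$. Apply a step (1) with $\vartheta$ and $w$ bounded and $c=\mu[L1]>0$. Then $\nu^N$ satisfies $\mathrm{CLT}(\nu,V')$, where*

$$
\nu[f]=\frac{\mu[Lf]}c,\qquad V'[f]=\frac{V[Lf]+\mu[\vartheta]\,\mu[M(f^2)]}{c^2}.
$$

*Proof.* Let $f_N\rightsquigarrow f$, with $\mathcal H^N$ independent of the history of $\nu^N$. By (14), $f_N-\nu[f_N]\rightsquigarrow f-\nu[f]$. Since $\nu^N-\nu$ vanishes on constants, we may assume that $\nu[f_N]=\nu[f]=0$. Equivalently, $\mu[Lf_N]=\mu[Lf]=0$.

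Let $\mathcal F^N$ be the history of $\mu^N$, and condition on $\mathcal G^N=\mathcal F^N\vee\mathcal H^N$. This fixes $f_N$ and, by independence, leaves the law of the draws (1) unchanged. By (11), $\Lambda^N[f_N]$ is then an average of $N$ i.i.d. variables, bounded uniformly in $N$, with mean and variance

$$
m_N=\mu^N[Lf_N]=(\mu^N-\mu)[Lf_N],\qquad v_N=\mu^N[\vartheta]\,\mu^N[M(f_N^2)]-m_N^2 .
$$

By (14), $Lf_N\rightsquigarrow Lf$ and $M(f_N^2)\rightsquigarrow M(f^2)$. Both sequences are independent of $\mathcal F^N$, so (15) and (16) give

$$
\sqrt N\,m_N\xrightarrow{\mathcal D}\mathcal N(0,V[Lf]),\qquad v_N\xrightarrow{\mathbb P}v:=\mu[\vartheta]\,\mu[M(f^2)].
$$

For fixed $u\in\mathbb R$, a Taylor expansion yields

$$
\begin{aligned}
\mathbb E\big[\mathrm e^{\mathrm iu\sqrt N\Lambda^N[f_N]}\,\big|\,\mathcal G^N\big]
&=\mathrm e^{\mathrm iu\sqrt Nm_N}\Big(1-\frac{u^2v_N}{2N}+O(N^{-3/2})\Big)^N\\
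&=\mathrm e^{\mathrm iu\sqrt Nm_N}\,\mathrm e^{-u^2v_N/2}+O(N^{-1/2}).
\end{aligned}
$$

The constants in the error terms are deterministic because the summands are uniformly bounded. Moreover, $\mathrm e^{-u^2v_N/2}\to\mathrm e^{-u^2v/2}$ in $\mathrm L^1$. Taking expectations and applying Lévy's theorem, we obtain

$$
\sqrt N\Lambda^N[f_N]\xrightarrow{\mathcal D}\mathcal N(0,V[Lf]+v).
$$

By (11) and Chebyshev's inequality, $\Lambda^N[1]-\mu^N[L1]\to0$ in probability. Hence $\Lambda^N[1]\to c$ in probability, by (16). With probability tending to one, $(\nu^N-\nu)[f_N]=\Lambda^N[f_N]/\Lambda^N[1]$, and Slutsky's lemma finishes the proof. ∎

**Lemma 8 (product).** *Let $\mu^N$ and $\eta^N$ have independent histories and satisfy $\mathrm{CLT}(\mu,V)$ and $\mathrm{CLT}(\eta,W)$. Then $\mu^N\otimes\eta^N$ satisfies $\mathrm{CLT}(\mu\otimes\eta,S)$, where*

$$
S[h]=V\Big[\int\eta(\mathrm dx')h(\cdot,x')\Big]+W\Big[\int\mu(\mathrm dx)h(x,\cdot)\Big].
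$$

*Proof.* Let $h_N\rightsquigarrow h$ be independent of the joint history, and set

$$
\begin{aligned}
a_N(x)&=\eta^N[h_N(x,\cdot)], & a(x)&=\eta[h(x,\cdot)],\\
b_N(x')&=\mu[h_N(\cdot,x')], & b(x')&=\mu[h(\cdot,x')].
\end{aligned}
$$

Applying (16) to $\eta^N$ for each fixed $x$ shows that $a_N\rightsquigarrow a$, and (14) shows that $b_N\rightsquigarrow b$. The two histories and the $\sigma$-field of $h_N$ are mutually independent. Hence $a_N$ is independent of the history of $\mu^N$, and $b_N$ is independent of that of $\eta^N$. By (12) and then (17),

$$
\begin{aligned}
\sqrt N(\mu^N\otimes\eta^N-\mu\otimes\eta)[h_N]
&=\sqrt N(\mu^N-\mu)[a_N]+\sqrt N(\eta^N-\eta)[b_N]\\
&=\sqrt N(\mu^N-\mu)[a]+\sqrt N(\eta^N-\eta)[b]+o_{\mathbb P}(1).
\end{aligned}
$$

The two leading terms on the last line are independent, and each has a centered Gaussian limit. Since $\mu[a]=\eta[b]=\mu\otimes\eta[h]$, their limiting variances add up to $S\big[h-\mu\otimes\eta[h]\big]$. ∎

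*Proof of Theorem 4.* On a one-point space, $\mu^N=\mu$ satisfies $\mathrm{CLT}(\mu,0)$. Starting there, apply Lemma 7 to each step of each filter. By (3) and (7), $\phi_s^N$ satisfies $\mathrm{CLT}(\phi_s,\Gamma_s)$. By (4) and (8), $\psi_t^N$ satisfies $\mathrm{CLT}(\psi_t,\check\Gamma_t)$. Lemma 8 now shows that $\pi_{s,t}^N$ satisfies $\mathrm{CLT}(\pi_{s,t},\tilde\Gamma_{s,t})$. The theorem is the case $h_N=h$. ∎

### 5.3 Proof of Theorems 5 and 6

For Theorem 5, apply Lemma 7 to $\pi^N_{s-1,s+1}$ and the step $(\theta_s,\tilde r_s,\tilde\omega_s)$. By (5) the limiting measure is $\phi_{s|T}$, and the functional $V'$ is $\Upsilon_s$.

For Theorem 6, let $H=(\bar h\otimes1)k_{s+1}$. This function is bounded, and $\pi_{s,s+1}[H]=0$ by (5). Whenever the denominator is positive,

$$
\sqrt N\big(\phi_{s|T}^{N,\mathrm f}[h]-\phi_{s|T}[h]\big)=\frac{\sqrt N\,\pi^N_{s,s+1}[H]}{\pi^N_{s,s+1}[k_{s+1}]}.
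$$

By Theorem 4, the numerator converges in distribution to $\mathcal N(0,\tilde\Gamma_{s,s+1}[H])$, and the denominator converges in probability to $\pi_{s,s+1}[k_{s+1}]>0$. Slutsky's lemma gives the first assertion. The second follows in the same way with $\pi^N_{s-1,s}$, $k_s$ and $H=(1\otimes\bar h)k_s$. ∎

## Appendix: The backward estimator at time 1

The following example justifies Remark 1. Take $\mathsf X=\{1,2,\dots\}$ with counting measure, $T=2$, and

$$
q(x,x')=\mathbf 1\{x=x'\},\quad g_0=g_1=\gamma_2=1,\quad\chi(\{x\})=g_2(x)=2^{-x},\quad\gamma_0(x)=\gamma_1(x)=63\cdot64^{-x}.
$$

As proposals, use $\rho_0=\check\rho_2=\chi$, $p_s=r_0=q$, $r_1(x',x)=\gamma_1(x)$ and $\tilde r_1(x,x';y)=q(x,y)$. As adjustment functions, use $\vartheta_s=\tilde\vartheta_1=1$ and $\check\vartheta_t=\gamma_{t+1}$. Every function that A1–A3 of [12] require to be bounded is then at most $1$, but $k_1$ is unbounded.

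Here $\phi_{1|2}(\{x\})=3\cdot4^{-x}$, and the backward particles at time $1$ are i.i.d. with law $\gamma_1$. If $N=32^x$, the probability that one of them equals $x$ is at most $63\cdot2^{-x}$. For $h=\mathbf 1_{\{x\}}$ and $\epsilon=4^{-x}$, the error of $\phi_{1|2}^{N,\mathrm b}[h]$ therefore exceeds $\epsilon$ with probability tending to one as $x\to\infty$. Since $N\epsilon^2=2^x\to\infty$, no inequality of the form (6) holds, whatever its prefactor.

The variance formula fails too. For $h=\mathbf 1_{\{1\}}$, the expression $\Delta_1^{\mathrm b}[\bar h]$ contains a positive multiple of $\sum_x8^{-x}\bar h(x)^2/\gamma_1(x)=\infty$.
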